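# Optimal convergence rate of the causal Wiener filter for analytic power-law spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal Wiener filter for scale-free noise can be computed from an $n\times n$ linear system, without Wiener–Hopf factorization. The known error bound is a power of $n$, and it requires data that are smooth at zero and infinite frequency. We construct a well-conditioned causal basis from functions of $\log\omega$ that converges almost geometrically. Consider spectra that are analytic at nonzero frequency, have convergent power-law expansions at zero and infinity, and meet the positivity and integrability conditions of the earlier method. At every fixed horizon, the root-mean-square distance from the optimal forecast is then at most $\exp[-(\pi^2/4-o(1))\,n/\log n]$. The constant $\pi^2/4$ is optimal on this class, both among $n$-dimensional spaces of filters and among methods that encode the data continuously in $n$ real numbers.

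---

**Introduction.** Kolmogorov and Wiener reduced the linear forecasting of a stationary signal to the factorization of a power spectrum [1,2]. For rational spectra this is algebra. For scale-free spectra, which behave as a non-integer power of frequency, it is a problem of approximation. With several observation channels there is not even a general formula for the factors [3].

Kryhin, Mouzykantskii and Sudhir [4] recently gave a method that avoids factorization. They remove the leading power laws from the data, expand the filter in $n$ rational eigenfunctions of the Hilbert transform, and solve a Toeplitz system. Their Theorem 4 shows that the result converges in $L^2$. Their Theorem 5 bounds the error by $O(n^{1-s})$ when the transformed data have Hölder smoothness $s>1$ at all frequencies, including $0$ and $\infty$. The theory of finite sections [5] can sharpen this exponent. The rate nevertheless remains a power of $n$, because subleading power laws survive the transformation and give the filter branch points.

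Branch points are resolved faster by rational functions with clustered poles, whose error decays as $e^{-c\sqrt n}$ [6–8]. Rational approximation has also been applied to Wiener–Hopf equations [9]. In general it can do no better than this rate [7], and a root-exponential lower bound was recently proved for predictors of fractional noise built from finitely many exponentials [10].

Two ideas pass this barrier, and we use both. The closest precedent is the work of Nakatsukasa and Trefethen [11]. They approximate branch points by rational functions of a logarithm, with geometric or $e^{-cn/\log n}$ convergence, and apply this to Laplace problems. The second is the double-exponential method [12], whose rate $e^{-cn/\log n}$ was shown by Sugihara to be nearly optimal for functions analytic in a strip [13]. There $c$ is proportional to the width of the strip, so a sharp spectral line makes it small. Our constant $\pi^2/4$ is its limiting value for the widest admissible strip.

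We determine the best rate for the forecasting problem itself, for the analytic power-law data defined below. We show that the Wiener–Hopf equation continues the filter around its branch points, with no use of factorization. We then give an explicit causal basis that attains the error $\exp[-(\pi^2/4-o(1))n/\log n]$, whatever the exponents, the line widths, the number of channels and the fixed horizon. Finally, we prove a matching lower bound. The same construction also covers rougher data and data known only in a finite band.

**Variational formulation and transformed data.** We estimate $x(t+\tau)$, with horizon $\tau\ge0$, from the past of an observation $y$. The spectra of Ref. [4] are continuous for $\omega\neq0$, with $S_{yy}>0$. As $|\omega|\to\infty$ they obey $S_{yy}\sim A_y|\omega|^{-\alpha_y}$ and $S_{xy}=O(|\omega|^{-\alpha_x})$. As $\omega\to0$ they obey $S_{yy}\sim B_y|\omega|^{-\beta_y}$ and $S_{xy}=O(|\omega|^{-\beta_x})$. Here $A_y,B_y>0$, $2\alpha_x-\alpha_y>1$ and $2\beta_x-\beta_y<1$.

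Following Ref. [4], let $f$ be a suitable constant multiple of $(-i\omega)^{\beta_y/2}(1-i\omega)^{(\alpha_y-\beta_y)/2}$. Put $S=|f|^2S_{yy}$ and $g=\bar fS_{xy}$, and write the physical filter as $fh$. Then
$$1\le S(\omega)\le\kappa,\qquad g\in L^2(\mathbb R).\tag{1}$$
From now on Eq. (1) is our only standing assumption. We allow $d$ channels, so that $S$ is a measurable Hermitian $d\times d$ matrix and $g,h$ are vectors.

Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. Let $H^2$ be its causal subspace, the Hardy space of the upper half plane, and let $\mathcal G_+$ be the orthogonal projector onto $H^2$. Put $g_\tau=e^{-i\omega\tau}g$. Up to an additive constant, the error variance is
$$V_\varepsilon[h]=\frac1{2\pi}\int\big(h^\dagger Sh-2\,\mathrm{Re}\,h^\dagger g_\tau\big)\,d\omega.$$
Its unique minimizer in $H^2$ is the Wiener filter $h$, characterized by
$$\mathcal G_+[Sh-g_\tau]=0.\tag{2}$$

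Let $\mathcal V$ be an $n$-dimensional space of scalar causal functions, used for each channel. The minimizer $h^{(n)}$ over $\mathcal V$ is the orthogonal projection of $h$ in the inner product weighted by $S$. Hence
$$\|h^{(n)}-h\|^2\le2\pi\big(V_\varepsilon[h^{(n)}]-V_\varepsilon[h]\big)\le\kappa\,\mathrm{dist}(h,\mathcal V)^2.\tag{3}$$
The difference of variances is also the mean-square distance between the two forecasts. It remains to choose $\mathcal V$.

**Causal functions of log-frequency.** The map $z=\log\omega$ takes the upper half plane to the strip $0<\mathrm{Im}\,z<\pi$, and it turns power laws into exponentials. Define
$$(\mathcal LF)(\omega)=\omega^{-1/2}F(\log\omega),\qquad h^\sharp(\omega)=\overline{h(-\bar\omega)}.\tag{4}$$

**Theorem 1.** *Every $h\in H^2$ has a unique decomposition $h=\mathcal LF+(\mathcal LG)^\sharp$ with $F,G\in H^2$. For all $F,G\in H^2$ the two terms are causal and orthogonal, and*
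$$\|F\|^2\le\|\mathcal LF\|^2\le2\|F\|^2.$$
*The function $F$ is the causal part of $\xi\mapsto e^{\xi/2}h(e^\xi)$, and $G$ is obtained from $h^\sharp$ in the same way.*

This is a form of the Paley–Wiener theorem; see Supplemental Information A.

We approximate $F$ and $G$ by the orthonormal Takenaka–Malmquist functions [14]
$$\Phi_j(z)=\frac{\sqrt{p_j/\pi}}{p_j-iz}\prod_{k<j}\frac{p_k+iz}{p_k-iz}.\tag{5}$$
Choose integers $m$ and $\ell$, with $m$ large and $m/\log\log m\le\ell\le m$. The nodes $p_j$ are
$$\underbrace{1,\dots,1}_{\ell},\quad m^{1/m},\ m^{2/m},\ \dots,\ m.\tag{6}$$
The first $\ell$ functions are the eigenfunctions $\phi_0,\dots,\phi_{\ell-1}$ of Ref. [4], which will now be evaluated at $\log\omega$. They resolve spectral features at finite frequency. The remaining $m$ functions resolve the branch points. For $\tau=0$, let $\mathcal W$ be the span of the $\Phi_j$.

For $\tau>0$ the factor $e^{-i\omega\tau}$ has an essential singularity at infinity, and we enlarge $\mathcal W$. Put
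$$L=\log m,\qquad q=\lceil L^{1/5}\rceil,\qquad \eta_k=\pi/2+2\pi k.$$
Append $\ell$ nodes equal to $L$, and add the $o(m)$ functions
$$\chi_{kj}(z)=\int_{q^2}^{L}\frac{\xi^j\exp(-\tau e^\xi)}{\xi-i\eta_k-z}\,d\xi,\qquad 0\le k<q,\quad0\le j\le m/q^2.\tag{7}$$
Then extend the $\Phi_j$ to an orthonormal basis of the enlarged space.

In both cases set $\mathcal V=\mathcal L\mathcal W+(\mathcal L\mathcal W)^\sharp$ and $n=2\dim\mathcal W$. This space does not depend on $(S,g)$. Let $\psi_1,\dots,\psi_n$ be the functions $\mathcal L\Phi_j$ and $(\mathcal L\Phi_j)^\sharp$. Then $h^{(n)}=\sum_kh_k\psi_k$, where
$$\sum_k\Big(\int\overline{\psi_j}\,S\,\psi_k\,d\omega\Big)h_k=\int\overline{\psi_j}\,g_\tau\,d\omega.\tag{8}$$
By Theorem 1 and Eq. (1), the eigenvalues of this system lie in $[1,2\kappa]$ for every $n$.

**Rate of convergence for power-law data.** In log-frequency the data are
$$S_\pm(\xi)=S(\pm e^\xi),\qquad g_\pm(\xi)=e^{\xi/2}g(\pm e^\xi).\tag{9}$$
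Write $\Omega(T,R)=\{z:|\mathrm{Re}\,z|\ge R,\ |\mathrm{Im}\,z|\le T|\mathrm{Re}\,z|\}$.

**Definition.** Data obeying Eq. (1) are *analytic power-law data* if $S_\pm$ and $g_\pm$ are real-analytic on $\mathbb R$ and there is $\delta>0$ with the following property. For every $T$, they continue analytically to some $\Omega(T,R)$, on which:

- $g_\pm(z)=O(e^{-\delta|\mathrm{Re}\,z|})$;
- $S_+$ and $S_-$ tend uniformly to a common limit as $\mathrm{Re}\,z\to+\infty$, and to a common limit as $\mathrm{Re}\,z\to-\infty$.

This class contains the usual models. Take spectra as in Ref. [4] that are real-analytic for $\omega\ne0$. Suppose that, on each side of zero, $|\omega|^{\beta_y}S_{yy}$ and $|\omega|^{\beta_x}S_{xy}$ are absolutely convergent series $\sum_jc_j|\omega|^{\lambda_j}$ with arbitrary real $\lambda_j\ge0$. Suppose the analogous expansions in $1/|\omega|$ hold at infinity. Each series then converges uniformly in a half plane of $z$ and tends to its constant term. The two inequalities on the exponents supply $\delta>0$.

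**Theorem 2.** *For analytic power-law data and every fixed $\tau\ge0$,*
$$\|h^{(n)}-h\|\le\exp\Big[-\Big(\frac{\pi^2}2-o(1)\Big)\frac m{\log m}\Big],\qquad m\to\infty.\tag{10}$$
*In particular, $\ell=\lceil m/\log\log m\rceil$ gives $n=(2+o(1))m$ and*
$$\|h^{(n)}-h\|\le\exp\Big[-\Big(\frac{\pi^2}4-o(1)\Big)\frac n{\log n}\Big].\tag{11}$$
*For $\tau=0$ the same bounds hold in the norm $\|v\|_*=\operatorname*{ess\,sup}_\omega|\omega|^{1/2}|v(\omega)|$. The $o(1)$ terms depend on the data and on $\tau$.*

The proof is in Supplemental Information B–D. Its main step turns Eq. (2) into a difference equation that relates neighbouring sheets of $\log\omega$. Iterating that equation continues the filter into sectors of half-angle arbitrarily close to $\pi/2$, and this angle fixes the constant. For $\tau>0$ the true continuation can grow doubly exponentially. We replace it by an extension with small jumps, which the functions in Eq. (7) absorb.

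**Optimality of the rate.** Neither the logarithm nor the constant in Eq. (11) can be improved. This is already so for one fixed Ornstein–Uhlenbeck signal in independent noise.

Put $a=-i\omega/(1-i\omega)$ and $b=1/(1-i\omega)$. For real coefficients $c=(c_\lambda,c'_\lambda)_{\lambda\ge1/2}$ with $\|c\|_1=\sum_\lambda(|c_\lambda|+|c'_\lambda|)\le1$, define
$$v_c=\sum_\lambda\big[c_\lambda(a/4)^\lambda+c'_\lambda(b/4)^\lambda\big],\qquad S_c=\frac{5\,(1+v_c(i))}{|1+v_c|^2},\qquad g=\frac1{1+\omega^2}.\tag{12}$$
These are analytic power-law data with $\kappa=30$. The signal spectrum is $g$, and the noise spectrum $S_c-g$ is even and positive. Let $h_c$ be the Wiener filter.

**Theorem 3.** *Fix $\tau\ge0$. There is a sequence $e_n=\exp[-(\pi^2/4+o(1))n/\log n]$ with the following properties.*

*(i) Suppose a method encodes $S_c$ as $n$ real numbers, continuously in the supremum norm, and builds a filter from them by any rule. If $n$ is large, then for some $c$ this filter is at distance at least $e_n$ from $h_c$.*

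*(ii) For any subspaces $\mathcal V_n\subset L^2(\mathbb R)$ of dimension at most $n$, there is a single $c$ such that $\mathrm{dist}(h_c,\mathcal V_n)\ge e_n$ for infinitely many $n$.*

*If only exponents $\lambda=j+k\sqrt2$ with integers $j,k\ge0$ are allowed, both statements hold with $\pi^2/2$ in place of $\pi^2/4$.*

The last assertion shows that geometric convergence is impossible even with a single non-integer exponent known in advance. The proof, in Supplemental Information E, combines the distance formula for Müntz polynomials with the Borsuk–Ulam argument of DeVore, Howard and Micchelli [15]. We also check there that our method is of the type in (i), and that it attains Eq. (11) uniformly in $c$.

**Data of finite smoothness.** Analyticity is needed only for the fast rate. For non-integer $s>0$, let $C^s(\mathbb R)$ be the Hölder space of bounded functions.

**Theorem 4.** *For all data obeying Eq. (1), $h^{(n)}\to h$ in $L^2$. Suppose further that $\tau=0$, and that $S_\pm$ and $\cosh(\delta\xi)\,g_\pm$ belong to $C^s(\mathbb R)$ for some $\delta>0$. Then*
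$$\|h^{(n)}-h\|=O(\ell^{-s}).$$
*If $s>1/2$, then also $\|h^{(n)}-h\|_*=O(n^{1/2}\ell^{-s})$.*

The proof is in Supplemental Information F. Taking $\ell=\lceil\theta m\rceil$ with a fixed $0<\theta\le1$ gives the rates $n^{-s}$ and $n^{1/2-s}$. With this choice the constant in Eq. (11) is divided by $1+\theta$.

The rate theorem of Ref. [4] concerns data for which $S$ and $(1-i\omega)g$ are $C^s$ functions on the circle parametrized by $2\arctan\omega$. Such data satisfy Theorem 4 with $\delta=1/2$. The gain is that smoothness is now measured in $\log\omega$, so a non-integer power of $\omega$ no longer limits $s$.

**Effect of a finite frequency band.** Suppose the data are known only for $\omega_{\min}\le|\omega|\le\omega_{\max}$. Outside this band, set $g=0$ and give $S$ any measurable values that obey Eq. (1). Let $\hat h^{(n)}$ be the solution of Eq. (8) for the completed data.

**Theorem 5.** *If $|\omega|^{\pm\epsilon}g\in L^2$ for some $0<\epsilon<1/2$, then*
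$$\|\hat h^{(n)}-h\|\le\sqrt\kappa\,\mathrm{dist}(h,\mathcal V)+C\big(\omega_{\min}^{\epsilon}+\omega_{\max}^{-\epsilon}\big),$$
*where $C$ depends neither on $n$ nor on the band.*

The proof is in Supplemental Information B, and it applies to any causal space $\mathcal V$. In Ref. [4] the integrals are cut off at the band edges, which leads to a ceiling on $n$. Keeping $S$ positive outside the band removes that ceiling.

**Forecasting with $1/\omega^\alpha$ data.** The resulting algorithm is as follows.

1. Transform the spectra to obtain $(S,g)$, and complete them outside the measured band.
2. Choose $m$ and $\ell$, and form the basis from Eqs. (4)–(7).
3. Solve Eq. (8).
4. Multiply $h^{(n)}$ by $f$.

The example of Ref. [4] has the signal spectrum $A\gamma^2/((|\omega|-\omega_c)^2+\gamma^2)$ and the noise spectrum $5|\omega|^{-1.8}+0.01$. Its transformed cross-spectrum behaves as $|\omega|^{0.9}$ at zero, so the rate theorem of that paper does not apply. Theorem 2 applies at every horizon. An error $\Delta$ is reached with
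$$n=\Big(\frac4{\pi^2}+o(1)\Big)\log\frac1\Delta\,\log\log\frac1\Delta.$$

The two bases can be compared exactly when $S=1$, $\tau=0$ and $g=h=ba^\lambda$, with non-integer $\lambda>-1/2$. In the basis of Ref. [4], the coefficients of $h$ are proportional to the Taylor coefficients of $(1-t)^\lambda$. The error is therefore of exact order $n^{-\lambda-1/2}$. In the present basis it obeys Eq. (11).

**Conclusion.** For analytic power-law data, the causal Wiener filter can be computed from a uniformly well-conditioned system with error $\exp[-(\pi^2/4-o(1))n/\log n]$. No continuous $n$-parameter method improves the constant on this class.

The result is asymptotic, and we have not tested it numerically. The number $n$ counts unknowns per channel, and not the states of a realization, since the basis is not rational in $\omega$. Our pointwise bounds carry the weight $|\omega|^{1/2}$, so they do not assert uniform convergence at zero frequency.

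---

# Supplemental Information

Throughout, $z=\xi+i\eta$. Constants $C$ may depend on the data and on fixed parameters, but never on $m$, $\ell$ or $n$.

## A. Proof of Theorem 1

We use two classical facts. An analytic function in the upper half plane lies in $H^2$ if and only if its $L^2$ norms on rays from the origin are uniformly bounded [16]. An analytic function in a strip has uniformly bounded $L^2$ norms on horizontal lines if and only if it is a Fourier integral that is square-integrable on both boundary lines [17].

Hence $h\in H^2$ if and only if $u(z)=e^{z/2}h(e^z)$ has the form
$$u(z)=\frac1{\sqrt{2\pi}}\int U(t)e^{itz}\,dt\quad(0<\eta<\pi),\qquad\|h\|^2=\int|U(t)|^2(1+e^{-2\pi t})\,dt<\infty.\tag{A1}$$
In particular, $u$ attains its boundary values in $L^2$, and
$$\int|u(\xi+i\eta)|^2d\xi=\int|U(t)|^2e^{-2\eta t}dt\le\|h\|^2\qquad(0\le\eta\le\pi).\tag{A2}$$

Splitting $U$ at $t=0$ is an orthogonal decomposition. Densities supported on $t>0$ give exactly the functions $\mathcal LF$ with $F\in H^2$. On that half line the weight in Eq. (A1) lies between $1$ and $2$, which gives the norm bounds.

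The function attached to $h^\sharp$ is $i\,\overline{u(\bar z+i\pi)}$, whose density is $ie^{\pi t}\overline{U(-t)}$. So the isometric involution $\sharp$ exchanges the two half lines. This gives the decomposition and the formulas for $F$ and $G$. ∎

The function $h^\sharp$ is the Wiener filter, at the same horizon, of the data $\overline{S(-\omega)}$ and $\overline{g(-\omega)}$. This reflection preserves the hypotheses of Theorems 2 and 4. By Theorem 1 and Eq. (3), their $L^2$ statements therefore reduce to bounds on $\mathrm{dist}(F,\mathcal W)$.

## B. Decay of the filter and proof of Theorem 5

**Lemma B.1.** *Assume Eq. (1), and let $|\epsilon|<1/2$. If $|\omega|^\epsilon g\in L^2$, then*
$$\big\||\omega|^\epsilon h\big\|\le\frac{\big\||\omega|^\epsilon g\big\|}{\cos\pi\epsilon}.$$
*Also, if $v\in H^2$ and $|\omega|^\epsilon v\in L^2$, then $(-i\omega)^\epsilon v\in H^2$.*

*Proof.* For $0<t<1$ let
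$$\mu_t(\omega)=\Big(\frac{t-i\omega}{1-it\omega}\Big)^{2\epsilon}.$$
In the closed upper half plane the fraction has positive real part and modulus between $t$ and $1/t$. So $\mu_t$ is bounded and analytic, and $\mathrm{Re}\,\mu_t\ge|\mu_t|\cos\pi\epsilon$. On the real line the modulus of the fraction lies between $1$ and $|\omega|$, so $|\mu_t|\le1+|\omega|^{2\epsilon}$.

Test Eq. (2) against $\mu_th\in H^2$ and take real parts:
$$\cos\pi\epsilon\int|\mu_t|\,|h|^2\le\mathrm{Re}\int\bar\mu_t\,h^\dagger Sh\le\int|\mu_t|\,|h|\,|g|.$$
Apply the Cauchy–Schwarz inequality and let $t\to0$. Fatou's lemma on the left and dominated convergence on the right give the first claim. For the second, $\mu_t^{1/2}v\to(-i\omega)^\epsilon v$ in $L^2$ by dominated convergence. ∎

*Proof of Theorem 5.* Let $\hat h$ be the exact filter of the completed data $(\hat S,\hat g)$. Subtracting the two versions of Eq. (2) gives
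$$\mathcal G_+[\hat S(\hat h-h)]=\mathcal G_+[\hat g_\tau-g_\tau+(S-\hat S)h].$$
The bracket on the right vanishes in the band, and is bounded by $|g|+\kappa|h|$ outside it. Lemma B.1 with exponents $\pm\epsilon$ bounds its norm by $C(\omega_{\min}^\epsilon+\omega_{\max}^{-\epsilon})$. The same lemma with exponent zero gives this bound for $\|\hat h-h\|$. Finally, Eq. (3) gives
$$\|\hat h^{(n)}-\hat h\|\le\sqrt\kappa\,\big(\mathrm{dist}(h,\mathcal V)+\|\hat h-h\|\big),$$
and the triangle inequality finishes the proof. ∎

## C. Continuation of the filter

**Lemma C.1.** *Take analytic power-law data, $\tau\ge0$ and $T\ge1$. There are $R,\epsilon>0$ and $0<\varrho<1$ with the following property. Put $\gamma(\xi)=\varrho+T\max(|\xi|-R,0)$. Let $\Gamma$ be the contour $\xi-i\gamma(\xi)$, and let $\xi_k>R$ solve $\gamma(\xi_k)=\eta_k$. Then, for $\mathrm{Im}\,z>0$,*
$$2\pi i\,F(z)=\int_\Gamma\frac{u(\zeta)\,d\zeta}{\zeta-z}+\sum_{k\ge0}\int_{\xi_k}^\infty\frac{J_k(\xi)\exp(-\tau e^\xi)}{\xi-i\eta_k-z}\,d\xi.\tag{C1}$$
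*Here $|u(\zeta)|\le Ce^{-\epsilon|\mathrm{Re}\,\zeta|/2}$ on $\Gamma$, and the sum is absent if $\tau=0$. Each $J_k$ is analytic on the set $\mathrm{Re}\,\zeta\ge\xi_k$, $|\mathrm{Im}\,\zeta|\le T\,\mathrm{Re}\,\zeta$. On that set $|J_k(\zeta)|\le Ce^{-\epsilon\,\mathrm{Re}\,\zeta/2}$, uniformly in $k$.*

*Proof. Step 1: crossing the frequency axis.* Fix $0<\epsilon<\min(\delta,1/2)$. By Eq. (2), the residual $r=Sh-g_\tau$ is anticausal. Put
$$u(z)=e^{z/2}h(e^z)\quad(0<\eta<\pi),\qquad w(z)=e^{z/2}r(e^z)\quad(-\pi<\eta<0),$$
and $E(z)=\exp(-i\tau e^z)$. Note that $|E|\le1$ for $-\pi\le\eta\le0$.

Lemma B.1 gives $|\omega|^{\pm\epsilon}h\in L^2$, and hence $|\omega|^{\pm\epsilon}r\in L^2$. Apply its second claim and Eq. (A2) to $h$ and to $\bar r$. This shows that $e^{\epsilon|\xi|}u$ and $e^{\epsilon|\xi|}w$ have bounded $L^2$ norms on the horizontal lines of their strips.

On the two halves of the frequency axis, the definition of $r$ reads
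$$\begin{aligned}S_+(z)\,u(z)&=w(z)+g_+(z)E(z)&&(\eta=0),\\-S_-(z+i\pi)\,u(z+2\pi i)&=w(z)-ig_-(z+i\pi)E(z)&&(\eta=-\pi).\end{aligned}\tag{C2}$$
For $-\pi\le\eta\le0$ and large $|\xi|$, the data in Eq. (C2) are analytic. The matrices have bounded inverses there, because their limits are at least $1$.

Use the two relations as definitions for $-\pi<\eta<0$. By Morera's theorem, the first continues $u$ to $-\pi<\eta\le0$, and the second continues it to $\pi\le\eta<2\pi$. The function $e^{\epsilon|\xi|}u$ is square-integrable with respect to area on this extended region. The mean value property then gives, for large $R$,
$$|u(z)|\le Ce^{-\epsilon|\xi|}\qquad(|\xi|\ge R,\ -\pi/2\le\eta\le3\pi/2).\tag{C3}$$

*Step 2: the difference equation.* Eliminating $w$ from Eq. (C2) gives, for $-\pi<\eta<0$ and $|\xi|\ge R$,
$$u(z)=M(z)\,u(z+2\pi i)+J(z)E(z),\tag{C4}$$
where
$$M(z)=-S_+(z)^{-1}S_-(z+i\pi),\qquad J(z)=S_+(z)^{-1}\big[g_+(z)+ig_-(z+i\pi)\big].$$
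Since $S_+$ and $S_-$ have common limits, $\|M(z)\|\to1$ at both ends.

Apply the definition of the data with slope $3T$, and enlarge $R\ge\pi$. We may then assume that on $\Omega(2T,R)$ the functions $M$ and $J$ are analytic, with
$$\|M\|\le e^{\epsilon/T},\qquad|J|\le Ce^{-\epsilon|\xi|}.$$

The data are also analytic near the segment $[-R,R]$, and $S_+$ is invertible there. So the first relation in Eq. (C2) continues $u$ to a neighbourhood of the rectangle $|\xi|\le R$, $-\varrho\le\eta\le0$, for some $0<\varrho<1$. Note that $\gamma(\xi)\le T|\xi|$ for $|\xi|\ge R$.

*Step 3: sectors in which $E$ is bounded.* These are the left sector for every $\tau$, and the right sector for $\tau=0$. Iterating Eq. (C4) continues $u$ analytically down to $\eta=-T|\xi|$.

A point of this region reaches the band in Eq. (C3) after at most $1+T|\xi|/2\pi$ shifts by $2\pi i$. Each product of matrices $M$ that occurs has norm at most $Ce^{\epsilon|\xi|/2\pi}$. Therefore
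$$|u(z)|\le C(1+|\xi|)\,e^{\epsilon|\xi|/2\pi-\epsilon|\xi|}\le Ce^{-\epsilon|\xi|/2}.\tag{C5}$$

*Step 4: the right sector for $\tau>0$.* Keep $u$ for $\eta\ge-\pi/2$. Below this line, redefine it recursively by the homogeneous equation $u(z)=M(z)u(z+2\pi i)$. The new function still obeys Eq. (C5). It is analytic between the lines $\eta=-\eta_k$, and continuous up to each line from either side.

By Eq. (C4), its value above the first line minus its value below is
$$J(\xi-i\eta_0)\,E(\xi-i\pi/2)=J(\xi-i\eta_0)\exp(-\tau e^\xi).$$
By the recursion, the jump on line $k$ is $J_k(\xi)\exp(-\tau e^\xi)$, where
$$J_k(\zeta)=M(\zeta-i\eta_k)\cdots M(\zeta-i\eta_1)\,J(\zeta-i\eta_0).$$
We have $2\pi k\le\eta_k\le T\xi_k$. For $\zeta$ in the set named in the lemma, all the arguments therefore lie in $\Omega(2T,R)$, and the matrix product has norm at most $e^{\epsilon\xi_k/2\pi}$. This proves the claims about $J_k$.

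*Step 5: moving the contour.* By Theorem 1,
$$2\pi iF(z)=\int_{\mathbb R}\frac{u(\zeta)\,d\zeta}{\zeta-z}.$$
Apply Cauchy's theorem in each region of analyticity between $\mathbb R$ and $\Gamma$. The vertical sides at infinity contribute nothing, by Eqs. (C3) and (C5). The horizontal sides leave the integrals of the jumps. Their sum converges absolutely, because $\xi_k$ grows linearly in $k$. This gives Eq. (C1). ∎

## D. Proof of Theorem 2

Fix $T\ge1$ and put $\vartheta=\arctan T$. Write Eq. (C1) as
$$F(z)=\int\frac{d\nu(\zeta)}{\zeta-z}.$$
The vector measure $\nu$ has finite total variation. On its support, $\varrho\le|\mathrm{Im}\,\zeta|\le1+T|\mathrm{Re}\,\zeta|$.

Let $B(z)=\prod_j(p_j+iz)/(p_j-iz)$, where the product runs over all nodes. We use the Hermite–Walsh identity [14]
$$\frac1{\zeta-z}=\frac{1-B(z)/B(\zeta)}{\zeta-z}+\frac{B(z)}{B(\zeta)}\,\frac1{\zeta-z}.\tag{D1}$$
As a function of $z$, the first term is rational, vanishes at infinity, and has its poles among those of $B$. So it lies in $\mathcal W$. Since $1/|B(\zeta)|=|B(\bar\zeta)|$, the second term has norm at most $\sqrt{\pi/\varrho}\,|B(\bar\zeta)|$.

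Thus any part of $\nu$ contributes at most $C\int|B(\bar\zeta)|\,d|\nu|$ to $\mathrm{dist}(F,\mathcal W)$. A direct calculation gives
$$-\log|B(\bar\zeta)|=\sum_j\operatorname{artanh}\frac{2p_j|\mathrm{Im}\,\zeta|}{p_j^2+|\zeta|^2},\tag{D2}$$
and every term is positive.

We use $L=\log m$ and $q=\lceil L^{1/5}\rceil$ also when $\tau=0$. Recall that $\ell\ge m/\log L$. Call a quantity *negligible* if it is $O(e^{-Km/L})$ for every $K$. We divide the support of $\nu$ into six parts, of which the last three occur only for $\tau>0$.

*1. All points with $|\mathrm{Re}\,\zeta|\le q^2$.* The $\ell$ nodes equal to $1$ contribute at least $\ell/(Cq^4)$ to Eq. (D2). Since $q^4=O(L^{4/5})$, this part is negligible.

*2. Points of $\Gamma$ with $q^2<|\mathrm{Re}\,\zeta|\le m/q^2$.* Fix $0<\varphi<\vartheta$. For large $m$, all these points satisfy $|\mathrm{Im}\,\zeta|\ge|\zeta|\sin\varphi$. Put $\sigma=L/m$. The geometric nodes contribute at least
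$$\sum_{j=1}^m\operatorname{artanh}\frac{\sin\varphi}{\cosh(j\sigma-\log|\zeta|)}$$
to Eq. (D2).

The numbers $j\sigma-\log|\zeta|$ form a grid of step $\sigma\to0$. Since $q^2\le|\zeta|\le Cm/q^2$, this grid eventually covers any fixed interval, uniformly in $\zeta$. Moreover,
$$\int_{\mathbb R}\operatorname{artanh}\frac{\sin\varphi}{\cosh t}\,dt=\pi\varphi.$$
Indeed, the integral vanishes at $\varphi=0$, and its derivative in $\varphi$ is
$$\int_{\mathbb R}\frac{\cos\varphi\;d(\sinh t)}{\sinh^2t+\cos^2\varphi}=\pi.$$
So the sum is at least $(\pi\varphi-o(1))/\sigma$. Letting $\varphi\uparrow\vartheta$, this part contributes at most $\exp[-(\pi\vartheta-o(1))m/L]$.

*3. Points of $\Gamma$ with $|\mathrm{Re}\,\zeta|>m/q^2$.* Their mass is at most $C\exp(-\epsilon m/2q^2)$, which is negligible.

*4. Points of the jump lines with $\mathrm{Re}\,\zeta>L$.* Their total mass is at most $Ce^{-\tau m}$, which is negligible.

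*5. Points of lines $k\ge q$ with $q^2<\mathrm{Re}\,\zeta\le L$.* Here $|\mathrm{Im}\,\zeta|\ge q$ and $|\zeta|\le CL$. The $\ell$ nodes equal to $L$ contribute at least $\ell q/(CL)$ to Eq. (D2). Since $\ell q/m\to\infty$, this part is negligible.

*6. Points of lines $k<q$ with $q^2<\mathrm{Re}\,\zeta\le L$.* Here we use Eq. (7) instead of Eq. (D1). Consider the filled ellipse with foci $q^2$ and $L$ given by
$$\zeta=q^2+\tfrac12(L-q^2)\big[1-\cos(\theta+i\beta)\big],\qquad\theta\in\mathbb R,\quad|\beta|\le L^{-1/2}.$$
Put $t=\sqrt{L-q^2}\,|\sin(\theta/2)|$. The points of the ellipse satisfy
$$\mathrm{Re}\,\zeta\ge q^2-1+t^2,\qquad|\mathrm{Im}\,\zeta|\le2t\le2\sqrt{\mathrm{Re}\,\zeta}.$$
For $k<q$ we have $\xi_k=O(q)$. So for large $m$ the ellipse lies in the set where $J_k$ is analytic and bounded by $C$.

Bernstein's theorem [18] concerns a function analytic and bounded by $C$ in the ellipse with parameter $\rho>1$. It states that, on the focal interval, the function is within $2C\rho^{-D}/(\rho-1)$ of a polynomial of degree $D$. Apply it to each component of $J_k$, with $\rho=\exp(L^{-1/2})$ and $D=\lfloor m/q^2\rfloor$. The error is negligible, because $D\log\rho\ge m/(CL^{9/10})$.

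Replacing each $J_k$ by its polynomial turns this part of Eq. (C1) into a combination of the $\chi_{kj}$. There are $q$ intervals of length at most $L$, so the total change is negligible.

Adding the six contributions gives
$$\limsup_{m\to\infty}\frac{\log m}m\,\log\mathrm{dist}(F,\mathcal W)\le-\pi\arctan T.$$
The space $\mathcal W$ does not depend on $T$. Letting $T\to\infty$ proves Eq. (10). Equation (11) follows from $m\le\dim\mathcal W\le m+2\ell+o(m)$.

*The pointwise bound.* Let $\tau=0$. Since $p_j\ge1$, we have $|\Phi_j|\le1$ in the closed upper half plane, and so $\|\psi_j\|_*\le1$. By Theorem 1, the coefficient vector of any $v\in\mathcal V$ has length at most $\|v\|$. Hence $\|v\|_*\le\sqrt n\,\|v\|$. Together with Eq. (3), this gives
$$\|h-h^{(n)}\|_*\le\|h-v\|_*+(1+\sqrt\kappa)\sqrt n\,\|h-v\|\qquad(v\in\mathcal V).\tag{D3}$$
Take for $v$ the approximant built from Eq. (D1) for $F$ and $G$. In the closed upper half plane, the remainder in Eq. (D1) is at most $|B(\bar\zeta)|/\varrho$. So parts 1–3 also bound $\|h-v\|_*$. The factor $\sqrt n$ is absorbed by the $o(1)$. ∎

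## E. Proof of Theorem 3

*The data and their filters.* In the closed upper half plane, $a$ and $b$ take values in the disc with diameter $[0,1]$. We use principal powers. Then $|v_c|\le1/2$, the number $v_c(i)$ is real, and $\overline{v_c(\omega)}=v_c(-\omega)$ on the real line. So $S_c$ is even and $10/9\le S_c\le30$.

For $\omega=\pm e^z$ and $\mathrm{Re}\,z\le-1$, the continuations of $a^\lambda$ and $b^\lambda$ are bounded by $(2e^{\mathrm{Re}\,z})^\lambda$ and $2^\lambda$. The series for $v_c$ therefore converges uniformly in this half plane. For both signs it tends to $\sum_\lambda c'_\lambda4^{-\lambda}$ as $\mathrm{Re}\,z\to-\infty$.

The same argument applies for $\mathrm{Re}\,z\ge1$, with $a$ and $b$ exchanged. The series also converges uniformly near each real $z$. Since $|1+v_c|^2=(1+v_c(\omega))(1+v_c(-\omega))$, Eq. (12) defines analytic power-law data.

The function $b$ is a multiple of the reproducing kernel of $H^2$ at $i$. Hence $\mathcal G_+[b\bar\Psi]=\overline{\Psi(i)}\,b$ for every bounded analytic $\Psi$. Since $g=(b+\bar b)/2$, we obtain
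$$\mathcal G_+[g_\tau]=\tfrac12e^{-\tau}b,\qquad\mathcal G_+[S_c\,b(1+v_c)]=5b.$$
Therefore
$$h_c=\tfrac1{10}e^{-\tau}\,b\,(1+v_c).\tag{E1}$$
Below, the linear map $c\mapsto v_c$ is extended to all summable complex $c$.

**Lemma E.1.** *For large $n$ there is a real space of coefficients, of finite dimension at least $n+2$, on whose complexification*
$$\|bv_c\|\ge\epsilon_n\|c\|_1,\qquad\epsilon_n=\exp[-(\pi^2/4+o(1))n/\log n].$$
*If the exponents are restricted to $j+k\sqrt2$, the same holds with $\pi^2/2$.*

*Proof.* Put
$$N=\lceil n/\sqrt{\log n}\rceil,\qquad m=\lceil n/2\rceil+N+1,\qquad\Lambda=n/\log^2n.$$
Take exponents $\lambda_1<\dots<\lambda_m$ in $[1/2,\Lambda]$ such that the numbers $\log(\lambda_j+1/2)$ are at least $\sigma$ apart. We choose $\sigma$ at the end. Let
$$P(t)=\sum_jc_{\lambda_j}(t/4)^{\lambda_j},\qquad Q(t)=\sum_jc'_{\lambda_j}(t/4)^{\lambda_j}.$$

Require that $P$ and $Q$ vanish to order $N$ at $t=1$. These are $2N$ linear conditions with real coefficients, so they leave a space of dimension at least $n+2$. Both functions are bounded by $\|c\|_1$ in the disc $|t-1|<1$. By the Schwarz lemma, they are bounded by $4^{-N}\|c\|_1$ on $[3/4,1]$.

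On the positive imaginary axis, $t=a$ runs over $(0,1)$, with $b=1-t$ and $dt=b^2|d\omega|$. Equation (A2) at $\eta=\pi/2$ gives
$$\|bv_c\|\ge\|P(t)+Q(1-t)\|_{L^2(0,1)}\ge\|P\|_{L^2(0,1/4)}-4^{-N}\|c\|_1.$$
The same bound holds with $Q$ in place of $P$.

In $L^2(0,1)$, the distance from $t^{\lambda_j}$ to the span of the other powers is [19]
$$\frac1{\sqrt{2\lambda_j+1}}\prod_{k\ne j}\frac{|\lambda_j-\lambda_k|}{\lambda_j+\lambda_k+1}.$$
Each factor is at least $\tanh(|j-k|\sigma/2)$. By monotonicity, the product is at least
$$\exp\Big(\frac2\sigma\int_0^\infty\log\tanh\frac t2\,dt\Big)=e^{-\pi^2/2\sigma}.$$
Some coefficient has modulus at least $\|c\|_1/2m$. Rescaling $(0,1/4)$ to $(0,1)$, we conclude that
$$\|bv_c\|\ge\Big(\frac{16^{-\Lambda}\,e^{-\pi^2/2\sigma}}{4m\sqrt{2\Lambda+1}}-4^{-N}\Big)\|c\|_1.\tag{E2}$$
Here $\Lambda=o(n/\log n)$, while $N/(n/\log n)\to\infty$.

For unrestricted exponents, take $\lambda_j+1/2=e^{j\sigma}$ with $\sigma=(\log\Lambda)/m\sim2(\log n)/n$. Equation (E2) gives the first claim.

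For the second, we use that every large $t$ is within $C/t$ of some $j+k\sqrt2$ with $j,k\ge0$. To see this, choose a continued-fraction denominator $D\le t/2$ of $\sqrt2$ that is comparable to $t$. The multiples $k\sqrt2$ with $0\le k<D$ are smaller than $t-1$, and they are $2/D$-dense modulo one.

We can therefore choose admissible exponents with $\log(\lambda_j+1/2)$ within $C/n$ of
$$\tfrac12\log n+\frac jm\log\frac\Lambda{\sqrt n}.$$
This gives $\sigma\sim(\log n)/n$, and Eq. (E2) gives the second claim. ∎

Set $e_n=e^{-\tau}\epsilon_n/(10n)$.

*Proof of (i).* Restrict the encoding to the sphere $\|c\|_1=1$ in an $(n+1)$-dimensional real subspace from Lemma E.1. The map $c\mapsto S_c$ is continuous in the supremum norm. By the Borsuk–Ulam theorem, some $c$ and $-c$ receive the same code, and hence the same filter. But Eq. (E1) gives $\|h_c-h_{-c}\|\ge e^{-\tau}\epsilon_n/5$. So one of the two errors is at least $e_n$.

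*Proof of (ii).* On the real Banach space of summable coefficients, define the continuous seminorms
$$\mathcal N_n(c)=\mathrm{dist}(bv_c,\ \mathcal V_n+\mathbb Cb).$$
By counting dimensions, the complexified space of Lemma E.1 contains a $c$ with $\|c\|_1=1$ for which $bv_c$ is orthogonal to $\mathcal V_n+\mathbb Cb$. Either its real or its imaginary part has $\mathcal N_n\ge\epsilon_n/2$.

So the seminorms $n\mathcal N_n/\epsilon_n$ are not uniformly bounded. By the uniform boundedness principle, they are unbounded at one real $c$ with $\|c\|_1\le1$. Equation (E1) gives $\mathrm{dist}(h_c,\mathcal V_n)\ge e^{-\tau}\mathcal N_n(c)/10$, which proves (ii). The statements for restricted exponents follow in the same way. ∎

*Attainment.* The data in Eq. (12) are invariant under $\sharp$. By uniqueness, so is $h^{(n)}$. It is therefore specified by $n/2$ complex coefficients, that is, by $n$ real numbers. These depend continuously on $S_c$ through Eq. (8).

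Now fix $K<\pi^2/4$ and take $\ell$ as in Eq. (11). Since $bv_c$ is a multiple of $h_c-h_0$, Theorem 2 shows that the seminorms $e^{Kn/\log n}\mathrm{dist}(bv_c,\mathcal V)$ are bounded at each $c$. They are therefore uniformly bounded. By Eqs. (3) and (E1), Eq. (11) holds uniformly over the family.

## F. Proof of Theorem 4

The functions
$$\phi_j(\xi)=\frac{\pi^{-1/2}}{1-i\xi}\Big(\frac{1+i\xi}{1-i\xi}\Big)^j,\qquad j\ge0,$$
form an orthonormal basis of $H^2$ [4, Theorem 3]. The first $\ell$ of them lie in $\mathcal W$. With $u(\xi)=e^{\xi/2}h(e^\xi)$, Theorem 1 gives
$$\mathrm{dist}(F,\mathcal W)^2\le\sum_{j\ge\ell}|\langle\phi_j,u\rangle|^2.\tag{F1}$$
The right side tends to zero, which proves the first statement.

Now assume the smoothness hypotheses, and fix $0<\epsilon<\min(\delta,1/2)$. Let $Y$ be the space with norm $\|(|\omega|^\epsilon+|\omega|^{-\epsilon})v\|$. By Lemma B.1, the solution operator $\mathcal R_S:g\mapsto h$ is bounded on $Y$. For $S'$ obeying Eq. (1) and close to $S$ in $L^\infty$, Eq. (2) gives
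$$\mathcal R_{S'}=\mathcal R_S\big[I+(S'-S)\mathcal R_S\big]^{-1}.$$
The right side is an analytic function of $S'$, by the Neumann series.

The dilations $(D_tv)(\omega)=e^{t/2}v(e^t\omega)$ commute with $\mathcal G_+$. Hence
$$D_th=\mathcal R_{S(e^t\cdot)}D_tg.$$
By hypothesis, the curves $t\mapsto S(e^t\cdot)\in L^\infty$ and $t\mapsto D_tg\in Y$ are of class $C^s$ near $t=0$. So the curve $t\mapsto D_th\in Y$ is also of class $C^s$.

Dilation in $\omega$ is translation in $\xi$. It follows that the translates of $w(\xi)=\cosh(\epsilon\xi)\,u(\xi)$ form a $C^s$ curve in $L^2(\mathbb R)$. Fix an integer $k>s$. The $k$-th difference of $w$ with step $t$ then has norm $O(|t|^s)$. By Plancherel's theorem, the Fourier transform of $w$ has norm $O(2^{-js})$ on the $j$-th dyadic shell.

Cutting this transform at frequency $\ell$ gives $w=w_1+w_2$, where
$$\|w_1\|\le C\ell^{-s},\qquad\sum_{j\le k}\|w_2^{(j)}\|\le C\ell^{k-s}.$$

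The symmetric operator $\mathcal D=-\frac i2[(1+\xi^2)\partial_\xi+\xi]$ satisfies $\mathcal D\phi_j=(j+\frac12)\phi_j$. Its coefficients are polynomials, so
$$\big\|\mathcal D^k(w_2/\cosh\epsilon\xi)\big\|\le C\ell^{k-s}.$$
Integrating by parts $k$ times and using Bessel's inequality, we obtain
$$\Big(\sum_{j\ge\ell}|\langle\phi_j,u\rangle|^2\Big)^{1/2}\le\|w_1\|+C\ell^{-k}\ell^{k-s}\le C\ell^{-s}.$$
With Eq. (F1), this proves the $L^2$ rate.

The last estimate holds for every $\ell\ge1$. If $s>1/2$, the Cauchy–Schwarz inequality on dyadic blocks gives
$$\sum_{j\ge\ell}|\langle\phi_j,u\rangle|\le C\ell^{1/2-s}.$$
So the partial sum of $F$ with $\ell$ terms has uniform error $O(\ell^{1/2-s})$ in the closed upper half plane. The same holds for $G$. Using these partial sums in Eq. (D3) proves the bound in $\|\cdot\|_*$. ∎
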